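# Minimax estimation for a class of piecewise-deterministic Markov processes observed on a time grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary piecewise-deterministic Markov process on $\mathbb R$, with known unit drift and downward jumps, is observed at the times $0,\Delta,\dots,n\Delta$. Its jump kernel is unknown, $\beta$-Hölder, exponentially decaying, bounded below for small jumps, and mean reverting. We determine the pointwise minimax risks for the jump intensity and the conditional jump size distribution up to constants, simultaneously for all $1/n\le\Delta\le1$. Both have the form
$$(n\Delta)^{-\beta/(2\beta+1)}+r\min(\Delta,r)^{\beta}.$$
Here $r=1/\ell$ for the intensity, $r=1/\sqrt\ell$ for the distribution function, and $\ell=\log(e+n\Delta^{2\beta+3})$. For a fixed step the optimal rates are therefore $(\log n)^{-(\beta+1)}$ and $(\log n)^{-(\beta+1)/2}$, although the observations carry no noise. The upper bound uses level crossing counts weighted by their phase relative to the grid.

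*Keywords:* Piecewise-deterministic Markov process; discrete observation; level crossing; aliasing; minimax rate

2020 Mathematics Subject Classification: Primary 62M05; Secondary 62G20, 60J55

## 1. Introduction

The piecewise-deterministic Markov processes (PDMPs) studied by Fujii (2013) rise along a deterministic flow and fall by jumps. At state $x$, jumps occur with intensity $\lambda(x)$ and have size distribution $J(x,\cdot)$. Such processes describe insurance reserves and accumulated stress; see Davis (1993) for the general theory. Starting from the Rice formula of Borovkov and Last (2008), Fujii used level crossings of a continuously observed path to estimate the stationary density, $\lambda$, and $J$ consistently.

Related estimators, limit theorems, and rates are due to Azaïs (2014), Azaïs and Muller-Gueudin (2016), and Krell (2016). Krell and Schmisser (2021) estimated the intensity adaptively at a nearly minimax rate. All these works assume that the jumps are observed. In their comparison of the methods, Azaïs and Denis (2025) describe noisy observation on a time grid as probably the hardest scheme. Even without noise, we know of no published minimax rate for grid data when $\lambda$ and $J$ are both unknown and state dependent.

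Neighbouring models suggest polynomial rates. These hold for scalar diffusions sampled at a fixed step (Gobet *et al.* (2004)) and for compound Poisson processes (Buchmann and Grübel (2003)). The familiar logarithmic rates for Lévy processes come from very smooth increments, such as those with a Gaussian part (Neumann and Reiß (2009)). Our increments have an atom, and the data reveal the exact total jump size in every sampling interval.

The answer is nevertheless different. We take the drift as known and work on the Hölder class of Section 2. Put
$$T=n\Delta,\qquad \ell=\log(e+n\Delta^{2\beta+3}),\qquad \mathcal R(r)=T^{-\beta/(2\beta+1)}+r\min(\Delta,r)^\beta. \tag{1}$$
Theorems 1 and 2 show that, uniformly in $1/n\le\Delta\le1$, the pointwise minimax risk is of order $\mathcal R(\ell^{-1})$ for $\lambda$ and of order $\mathcal R(\ell^{-1/2})$ for $J$. There are three regimes.

- If $\Delta\lesssim T^{-1/(2\beta+1)}$, the grid gives the same rate as a continuous record.
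- If $T^{-1/(2\beta+1)}\lesssim\Delta\lesssim T^{-1/(2\beta+2)}$, the risk is of order $\Delta^\beta$.
- On coarser grids, further observations at the same step reduce the risk only logarithmically.

The probability of seeing no jump in one step determines $\int_x^{x+\Delta}\lambda$, which ignores $\Delta$-periodic perturbations of mean zero. We show that such a perturbation can be offset by a change of $J$, so that the transition law is exactly unchanged on an arbitrarily large window. Only rare excursions from the window separate the two models. Conversely, the phase of a passage time modulo $\Delta$ becomes uniform exponentially fast in the height of the level. This gives the matching upper bound.

Aliasing is a classical issue for finite chains and linear systems (Speakman (1967), Phillips (1973)). We borrow the multiplicative structure of one-sided passage times (Bertoin (1996, Chapter VII), Choi and Patie (2019)). We also use Jackson kernels and the endpoint effect in polynomial approximation (DeVore and Lorentz (1993)), and the two-point method (Tsybakov (2009)). Our estimator uses the class parameters, and we make no claim about adaptation or computational cost.

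## 2. Model and assumptions

The process is
$$X_t=X_0+t-S_t,\qquad S_t=\sum_{l=1}^{N_t}Z_l,$$
where jumps with size in $\mathrm du$ occur at rate $k(X_{t-},u)\,\mathrm du$. A known positive drift $\mu$ reduces to this case through $x\mapsto\int_0^x\mathrm dy/\mu(y)$, provided that this map is onto $\mathbb R$. The assumptions then refer to the transformed process.

Write
$$\Pi(x,u)=\int_u^\infty k(x,v)\,\mathrm dv,\qquad \lambda(x)=\Pi(x,0),\qquad J(x,u)=1-\frac{\Pi(x,u)}{\lambda(x)}.$$
The transition semigroup is $P_t$, and the generator is
$$\mathcal L\varphi(x)=\varphi'(x)+\int_0^\infty k(x,u)\{\varphi(x-u)-\varphi(x)\}\,\mathrm du=\varphi'(x)-\int_0^\infty\Pi(x,u)\varphi'(x-u)\,\mathrm du. \tag{2}$$
Since $X_t\le X_0+t$, Dynkin's formula needs no growth condition on $\varphi$ at $+\infty$.

Fix $\beta>0$ and put $m=\lceil\beta\rceil$. The space $C^s$ consists of the bounded functions with $\lceil s\rceil-1$ bounded derivatives, the last ones being Hölder of order $s-\lceil s\rceil+1$. In particular, $C^1$ means bounded and Lipschitz.

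**Definition 1.** The class $\mathcal K=\mathcal K(\beta,A)$ consists of the functions $k\ge0$ on $\mathbb R\times[0,\infty)$ such that

- (K1) $\|k\|_{C^\beta(\mathbb R\times[u,\infty))}\le Ae^{-u/A}$ for all $u\ge0$;
- (K2) $k\ge1/A$ on $\mathbb R\times[0,1]$;
- (K3) $\operatorname{sgn}(x)\{\int_0^\infty uk(x,u)\,\mathrm du-1\}\ge1/A$ for $|x|\ge A$.

Condition (K3) is a uniform version of the ergodicity condition in Fujii (2013). Lemma 1 provides a unique stationary law $\pi$, with density $f$. We write $\mathbb E$ for the stationary expectation and $\mathbb E_x$ for a start at $x$.

We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ from the stationary process, with $1/n\le\Delta\le1$, and set $\omega=2\pi/\Delta$. The targets are $\lambda(x_0)$ and $J(x_0,u_0)$ for fixed $x_0\in\mathbb R$ and $u_0>0$. Positive constants $c$ and $C$ may change from line to line. They depend only on $\beta,A,x_0,u_0$, and never on $k$, $n$, or $\Delta$.

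## 3. Local time and passage times of the PDMP

The local time $\#\{s\le t:X_s=z\}$ is the occupation density of $X$ (Fujii (2013, Section 3)). It is at most $N_t+1$. Under every $\mathbb P_x$, the count $N_t$ is dominated by a Poisson variable with mean $Ct$. A stationary law has a density satisfying the crossing identity
$$f(x)=\int_0^\infty\Pi(x+u,u)f(x+u)\,\mathrm du; \tag{3}$$
see Borovkov and Last (2008) or Fujii (2013, Equation (10)).

**Lemma 1.** *There are constants $\alpha,C_0>0$ such that*
$$\|P_t(x,\cdot)-\pi\|_{\rm TV}\le Ce^{\alpha|x|-ct},\qquad \int e^{\alpha|x|}\,\mathrm d\pi\le C,\qquad \|f\|_{C^{\beta+1}}\le C,\qquad f(x)\ge ce^{-C_0|x|}.$$

*Proof.* By (K1),
$$\mathcal Le^{\pm\alpha x}=e^{\pm\alpha x}\Big\{\pm\alpha\Big(1-\int uk(x,u)\,\mathrm du\Big)+O(\alpha^2)\Big\}.$$
For small $\alpha$, (K3) therefore gives $\mathcal LV\le-cV+C$ with $V(x)=\cosh\alpha x$.

By (K2), a path on $[0,t]$ with $l$ jumps of size at most 1 has likelihood at least $A^{-l}e^{-Ct}$. Hence, for each $R$, the laws $P_{R+2}(x,\cdot)$ with $|x|\le R$ dominate a fixed multiple of Lebesgue measure on $[0,1]$. Harris' theorem (Hairer and Mattingly (2011)) states that a geometric drift inequality, together with such a minorization on a sufficiently large sublevel set of $V$, implies $V$-geometric ergodicity. Its constants depend only on those in the two hypotheses. This proves the first two assertions.

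Equation (3) shows that $f\le C$ and
$$f'(x)=-\lambda(x)f(x)+\int_0^\infty k(x+u,u)f(x+u)\,\mathrm du.$$
Iterating this relation gives the Hölder bound. We also have $f'\ge-Cf$ and, by (3) and (K2), $f(x)\ge c\int_x^{x+1/2}f$. Thus $f(x)\ge cf(y)$ whenever $|x-y|\le\frac14$. The exponential moment forces $f\ge c$ somewhere in a fixed compact interval, and the lower bound follows. ∎

Assume that $n\ge2m$. For $\xi_i=\xi(X_{i\Delta},\dots,X_{(i+m)\Delta})$, let $\mathbb E_n\xi$ be the average of $\xi_0,\dots,\xi_{n-m}$.

**Lemma 2.** *With $\Xi=\sum_{0\le i<\lceil1/\Delta\rceil}|\xi_i|$,*
$$\operatorname{var}(\Delta^{-1}\mathbb E_n\xi)\le CT^{-1}\Big\{\mathbb E\,\Xi^2+\sup_x(\mathbb E_x\Xi)^2\Big\}.$$

*Proof.* Split the sum into $O(T)$ blocks of at most $\lceil1/\Delta\rceil$ terms. Any two blocks have covariance at most $\mathbb E\,\Xi^2$ in modulus. Lemma 1 implies that $\|P_tF-\pi F\|_{L^2(\pi)}\le Ce^{-ct}\|F\|_\infty$. Take for $F$ the conditional mean of a block given its starting point. The Markov property then bounds the covariance of blocks at distance $j>m+2$ by $Ce^{-cj}(\mathbb E\,\Xi^2)^{1/2}\sup_x\mathbb E_x\Xi$. Summation finishes the proof. ∎

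Let $\tau_y$ be the hitting time of $y$. Under $\mathbb P_x$, the variable $S_t$ has an atom $\exp(-\int_x^{x+t}\lambda)$ at 0 and a density $g(x,t,\cdot)$ on $(0,\infty)$. Under $\mathbb P_{-u}$, the time $\tau_0=u+S_{\tau_0}$ has an atom $\sigma(u)=\exp(-\int_{-u}^0\lambda)$ at $u$ and a density $p(u,\cdot)$ on $(u,\infty)$. Put $t_*=m+u_0+1$.

**Lemma 3.** *The functions $g$ and $\partial_tg$ have $C^\beta$ norms at most $Ce^{-cu}$ on $\mathbb R\times[0,t_*]\times[u,\infty)$. The function $p$ has $C^\beta$ norm at most $C$ on $\{0\le u\le t\le t_*\}$.*

*Proof.* Decomposing according to the number of jumps gives
$$g(x,t,u)=\sum_{l\ge1}\int_{0<t_1<\dots<t_l<t}\int_{u_1+\dots+u_l=u}e^{-\int_0^t\lambda(x_s)\,\mathrm ds}\prod_{i=1}^lk(x_{t_i-},u_i), \tag{4}$$
where $x_s=x+s-\sum_{t_i\le s}u_i$. Rescale both domains to unit simplices. All arguments of $k$ and $\lambda$ then become linear in $(x,t,u)$, with coefficients bounded by 1. On $\mathbb R\times[0,t_*]\times[u,u+1]$, the $l$th term thus has norm at most $C^l(1+u)^le^{-u/A}/(l!\,(l-1)!)$. The sum is at most $Ce^{C\sqrt u-u/A}$.

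The bound for $\partial_tg$ follows from the forward equation
$$\partial_tg=-\lambda(x+t-u)g+k(x+t,u)e^{-\int_x^{x+t}\lambda}+\int_0^ug(x,t,v)k(x+t-v,u-v)\,\mathrm dv.$$

Finally, apply the strong Markov property at $\tau_0$ to the density of $X_t$ at $z>0$, and let $z\downarrow0$. With $g_*(t)=g(0,t,t)$, we get
$$g(-u,t,t-u)=p(u,t)+\sigma(u)g_*(t-u)+\int_u^tp(u,s)g_*(t-s)\,\mathrm ds.$$
The Neumann series of this Volterra equation converges in $C^\beta$ by the same rescaling. ∎

In particular, $(x,t)\mapsto P_t\varphi(x)$ has $C^\beta$ norm at most $C\|\varphi\|_{C^\beta(-\infty,y+1]}$ on $(-\infty,y]\times[0,1]$.

**Lemma 4.** *For $\operatorname{Re}q>0$ and $x\le y$,*
$$\mathbb E_xe^{-q\tau_y}=\exp\Big(-\int_x^y\Phi_q\Big),\qquad \Phi_q(z)=q+\int_0^\infty k(z,u)(1-\mathbb E_{z-u}e^{-q\tau_z})\,\mathrm du,$$
*and $\|\Phi_q-q\|_{C^\beta}\le C$. For real $q>0$, the function $H_q(x)=\exp\int_0^x\Phi_q$ satisfies $\mathcal LH_q=qH_q$ and $P_tH_q=e^{qt}H_q$. For $q$ in a fixed bounded subset of $(0,\infty)$,*
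$$\operatorname{Re}\Phi_{q+\mathrm i\xi}\ge\Phi_q+c\qquad\text{whenever }|\xi|\ge2\pi. \tag{5}$$

*Proof.* There are no upward jumps, so $\mathbb E_xe^{-q\tau_y}$ is multiplicative over adjacent intervals. Conditioning on the first jump gives $\mathbb E_ze^{-q\tau_{z+\epsilon}}=1-\epsilon\Phi_q(z)+o(\epsilon)$, which proves the formula.

Clearly $|\Phi_q-q|\le2\lambda$. The function $z\mapsto\mathbb E_{z-u}e^{-q\tau_z}$ is bounded by 1 and has logarithmic derivative $\Phi_q(z-u)-\Phi_q(z)$. It therefore has one more order of regularity than $\Phi_q-q$, uniformly in $q$ and $u$. Iteration and (K1) give the $C^\beta$ bound. The assertions about $H_q$ follow from (2) and Dynkin's formula.

Lastly,
$$\operatorname{Re}\Phi_{q+\mathrm i\xi}(z)-\Phi_q(z)=\int k(z,u)\,\mathbb E_{z-u}[e^{-q\tau_z}(1-\cos\xi\tau_z)]\,\mathrm du.$$
Keeping only $u\le1$ and paths without jumps bounds this below by $c\int_0^1(1-\cos\xi u)\,\mathrm du\ge c/2$. ∎

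## 4. Results

We begin with the upper bound. After a translation, which only changes $A$, we may take $x_0=0$. We may also assume that $T\ge2m$, since the targets are bounded. It suffices to estimate $\Pi(0,u)$ at $u=0$ and $u=u_0$.

The first ingredient is a kernel estimator. Let $K$ be bounded and supported on $[-1,1]$, with $\int K=1$ and $\int x^lK=0$ for $1\le l\le m$. Write $K_b=b^{-1}K(\cdot/b)$. Choose $c_1,\dots,c_m$ with $\sum_jc_jj^l=\mathbf 1_{\{l=1\}}$ for $1\le l\le m$, and a constant $c_*>0$ with $f(0)\ge c_*$ throughout $\mathcal K$. Define
$$Y(u)=\sum_{j=1}^mc_j\mathbf 1_{\{X_0+j\Delta-X_{j\Delta}>u\}},\qquad \check\Pi(u)=\frac{\Delta^{-1}\mathbb E_n[K_b(X_0)Y(u)]}{\max(\mathbb E_nK_b(X_0),c_*)}.$$
Let $\Pi^\flat_k(u)$ be the same expression with $\mathbb E$ in place of $\mathbb E_n$.

**Lemma 5.** *For $\Delta\le b\le1$,*
$$\|\Pi^\flat_k-\Pi(0,\cdot)\|_{C^1[0,\infty)}\le Cb^\beta,\qquad \sup_{u\ge0}\mathbb E|\check\Pi(u)-\Pi_k^\flat(u)|\le C(Tb)^{-1/2}.$$

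*Proof.* The function $t\mapsto\mathbb P_x(S_t>u)$ vanishes at 0 and has derivative $\Pi(x,u)$ there. By Lemma 3 and Taylor's formula, $\Delta^{-1}\mathbb E_xY(u)-\Pi(x,u)$ and its $u$-derivative are $O(\Delta^\beta)$. Since $f$, $f\Pi(\cdot,u)$, and $fk(\cdot,u)$ are bounded in $C^\beta$, the first assertion follows.

Apply Lemma 2 to the numerator. Here $\Xi\le CN^b/b$, where $N^b$ counts the jumps before time $m+2$ that start in $[-b,(m+1)b]$. The local time bound shows that the compensator of $N^b$ is at most $Cb(1+N_{m+2})$. Hence $\mathbb E_xN^b+\mathbb E_x(N^b)^2\le Cb$, and the variance is at most $C/(Tb)$. For the denominator take $\xi=\Delta K_b(X_0)$. Then $\Xi\le C(1+N_2)$, because $b\ge\Delta$. ∎

The second ingredient is a sampled form of the local-time estimator. For $j\in\mathbb Z$, $q\ge0$, and $a,v\in\mathbb R$, let
$$\nu^k_{j,q}(a,v)=\Delta^{-1}\mathbb E\big[e^{-\mathrm ij\omega X_0}\mathbf 1_{\{X_0\le a\}}\big(e^{-q\Delta}\mathbf 1_{\{X_\Delta>v\}}-\mathbf 1_{\{X_0>v\}}\big)\big],$$
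and let $\hat\nu$ be its empirical version. For $q=0$, it counts signed crossings of $v$, weighted by the position modulo $\Delta$. Put $q_0=2C_0+2$, $q_1=q_0+m+1$, and
$$\|\nu\|=\sum_{j\in\mathbb Z}\sum_{q\in\{0,q_1\}}\frac1{1+j^2}\iint|\nu_{j,q}(a,v)|\,e^{-|v|}\,\mathrm dv\,\{\delta_0(\mathrm da)+e^{-|a|}\mathrm da\}.$$
A level is crossed at most $2N_t+1$ times before time $t$. Lemma 2 therefore gives
$$\mathbb E\|\hat\nu-\nu^k\|\le CT^{-1/2}=C\eta_n\Delta^{\beta+1},\qquad \eta_n=(n\Delta^{2\beta+3})^{-1/2}. \tag{6}$$

We can now define the estimator. If $\eta_n>\frac19$, take $\hat\Pi=\check\Pi$ with $b=\max(\Delta,T^{-1/(2\beta+1)})$. Otherwise take $b=\Delta$, let $\varrho=\delta_0+\delta_{u_0}+e^{-u}\mathrm du$ on $[0,\infty)$, and put
$$\mathcal C(\tilde k)=\Delta^{-1}\|\hat\nu-\nu^{\tilde k}\|+\int|\check\Pi-\Pi^\flat_{\tilde k}|\,\mathrm d\varrho.$$
Choose $\hat k\in\mathcal K$ with $\mathcal C(\hat k)\le\inf_{\mathcal K}\mathcal C+\eta_n\Delta^\beta$, and set $\hat\Pi(u)=\int_u^\infty\hat k(0,v)\,\mathrm dv$. The choice can be made measurably from a countable subset, since the $L^1$ spaces involved are separable. In both cases let
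$$\hat\lambda=\max(\hat\Pi(0),1/A),\qquad \hat J=1-\hat\Pi(u_0)/\hat\lambda.$$

**Theorem 1.** *For all $n\ge1$ and $1/n\le\Delta\le1$, with the notation (1),*
$$\sup_{k\in\mathcal K}\mathbb E|\hat\lambda-\lambda(x_0)|\le C\mathcal R(\ell^{-1}),\qquad \sup_{k\in\mathcal K}\mathbb E|\hat J-J(x_0,u_0)|\le C\mathcal R(\ell^{-1/2}).$$
*(For $T<2m$, take both estimators to be constant.)*

The proof rests on two deterministic lemmas. The first recovers a transform of $\Pi(0,\cdot)$ from the crossing statistics, more accurately than the bias $\Delta^\beta$. The second inverts that transform.

**Lemma 6.** *Let $k,\tilde k\in\mathcal K$ and $0<\eta\le1$, and suppose that $\|\nu^k-\nu^{\tilde k}\|\le\eta\Delta^{\beta+1}$. Then $D=\Pi(0,\cdot)-\tilde\Pi(0,\cdot)$ satisfies*
$$\Big|\int_0^\infty D(u)\tilde H_q'(-u)\,\mathrm du\Big|\le C\Delta^\beta\eta^c,\qquad q_0\le q\le q_1.$$

*Proof.* Put $h=\tilde H_q$. All other objects refer to $k$. Define
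$$\psi=(\mathcal L-q)h,\qquad F=\Delta^{-1}(e^{-q\Delta}P_\Delta h-h),\qquad W_j=\Delta^{-1}\int_0^\Delta e^{-(q+\mathrm ij\omega)s}P_sh\,\mathrm ds.$$
Since $\psi=(\mathcal L-\tilde{\mathcal L})h$, the integral to be bounded is $-\psi(0)$. Lemma 4 gives $\|\psi\|_{C^\beta(-\infty,y]}\le Ch(y)$.

*Step 1: transport to a high level.* Write $q'=q+\mathrm ij\omega$. As $e^{-q'\Delta}=e^{-q\Delta}$, the semigroup property gives
$$e^{-q't}P_tW_j-W_j=\int_0^te^{-q's}P_sF\,\mathrm ds.$$
Stop the associated martingale at $\tau_y$, where $y>0$. This yields
$$W_j(0)=\mathbb E_0[e^{-q'\tau_y}]W_j(y)-\int_{-\infty}^y\gamma F,\qquad \gamma(z)=\mathbb E_0\sum_{t<\tau_y:\,X_t=z}e^{-q't}. \tag{7}$$
The local time bound gives $|\gamma|\le C$. Dynkin's formula for test functions shows that, in the sense of distributions on $(-\infty,y)$,
$$\gamma'(z)=\delta_0-(q'+\lambda(z))\gamma(z)+\int_z^yk(v,v-z)\gamma(v)\,\mathrm dv.$$
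Consequently $\varphi(z)=e^{\mathrm ij\omega z}\gamma(z)/f(z)$ has a jump of size $1/f(0)$ at 0. Elsewhere it satisfies $|\varphi|+|\varphi'|\le Ce^{2C_0|z|}$, uniformly in $j$, $\Delta$, and $y$.

*Step 2: the integral in (7).* Let $I(a)=\int_{-\infty}^ae^{-\mathrm ij\omega z}F(z)f(z)\,\mathrm dz$. We have $h(x)=\int\mathbf 1_{\{x>v\}}h'(v)\,\mathrm dv$ and $\tilde P_\Delta h=e^{q\Delta}h$. Therefore
$$I(a)=\int_{-\infty}^{a+1}(\nu^k_{j,q}-\nu^{\tilde k}_{j,q})(a,v)h'(v)\,\mathrm dv.$$
Integration by parts gives
$$\int_{-\infty}^y\gamma F=\varphi(y-)I(y)-I(0)/f(0)-\int_{-\infty}^y\varphi'I.$$
Let $M\ge1$ and $y\in[M,M+1]$. We have $h'(v)\le Ce^{q_0v}$ for $v\le0$ and $h'(v)\le Ce^{Cv}$ for $v\ge0$. By the choice of $q_0$,
$$e^{2C_0|a|}h'(v)\le Ce^{CM}e^{-|a|-|v|}\qquad\text{for }v\le a+1\le M+2.$$
Also, $\nu_{j,q}$ is a convex combination of $\nu_{j,0}$ and $\nu_{j,q_1}$. Average (7) against $\zeta(y-M)$, where $\zeta$ is a fixed smooth probability density supported in $(0,1)$. We obtain
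$$\Big|W_j(0)-\int\zeta(y-M)\,\mathbb E_0[e^{-q'\tau_y}]W_j(y)\,\mathrm dy\Big|\le C(1+j^2)e^{CM}\eta\Delta^{\beta+1}. \tag{8}$$

*Step 3: the boundary term.* We have $W_0(0)\le C$ and, from paths without jumps, $W_0(y)\ge ch(y)$. Thus (8) with $j=0$ gives
$$h(M)\,\mathbb E_0e^{-q\tau_M}\le C(1+e^{CM}\eta). \tag{9}$$
Now let $j\ne0$. Insert $e^{-qs}P_sh=h+\int_0^se^{-qt}P_t\psi\,\mathrm dt$ in the definition of $W_j$. The term $h$ integrates to zero, so $\|W_j\|_{C^\beta[M,M+1]}\le C\Delta h(M)$.

By Lemma 4, and (5) in particular, $e^{\mathrm ij\omega y}\mathbb E_0e^{-q'\tau_y}$ has $C^\beta[M,M+1]$ norm at most $Ce^{-cM}\mathbb E_0e^{-q\tau_M}$. The integral in (8) is thus the Fourier transform at $j\omega$ of a compactly supported $C^\beta$ function, which contributes a further factor $C\Delta^\beta$. Together with (9), this gives
$$|W_j(0)|\le Cj^2\Delta^{\beta+1}(e^{-cM}+e^{CM}\eta).$$
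Taking $M-1$ to be a small multiple of $\log(1/\eta)$, we find that
$$|W_j(0)|\le Cj^2\Delta^{\beta+1}\eta^c,\qquad j\ne0. \tag{10}$$

*Step 4: differentiation.* The numbers $W_j(0)$ are the Fourier coefficients of $w(s)=e^{-q\Delta s}P_{\Delta s}h(0)$ on $[0,1]$. Since $w'(s)=\Delta e^{-q\Delta s}P_{\Delta s}\psi(0)$, the function $w$ differs from its Taylor polynomial of degree $m$ by $O(\Delta^{\beta+1})$ in $C^{\beta+1}[0,1]$.

A polynomial of degree at most $m$ whose Fourier coefficients vanish at $j=1,\dots,m$ is constant, as repeated integration by parts shows. Hence (10) implies that $U=\Delta^{-\beta-1}(w-\int_0^1w)$ is bounded in $C^{\beta+1}[0,1]$. Its Fourier coefficients are at most $C\min(j^2\eta^c,1/|j|)$. Parseval's identity gives $\|U\|_2\le C\eta^c$ with a smaller $c$. Interpolation with the $C^{\beta+1}$ bound then gives $|U'(0)|\le C\eta^c$. Finally, $U'(0)=\Delta^{-\beta}\psi(0)$. ∎

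**Lemma 7.** *Let $k\in\mathcal K$, $s\in\{1,\beta+1\}$, and $0<\eta\le1$. Suppose that $|D|\le1$ on $[0,\infty)$, that $\|D\|_{C^s[0,u_0+1]}\le1$, and that $|\int_0^\infty D(u)H_q'(-u)\,\mathrm du|\le\eta$ for $q_0\le q\le q_1$. Then*
$$|D(u)|\le C\bigg(\frac1{\log(e/\eta)}+\sqrt{\frac u{\log(e/\eta)}}\bigg)^{s},\qquad0\le u\le u_0. \tag{11}$$

*Proof.* We first reduce to a Laplace transform. Define probability measures $\mathsf m_t$ on $[0,t]$ by $\mathsf m_t([u,\infty))=\mathbb P_{-u}(\tau_0\le t)$, and put $G(t)=\int D\,\mathrm d\mathsf m_t$. Then $|G|\le1$, and Fubini's theorem gives
$$\int_0^\infty e^{-qt}G(t)\,\mathrm dt=q^{-1}\int_0^\infty D(u)H_q'(-u)\,\mathrm du.$$
Moreover, $G'(t)=\sigma(t)D'(t)+\int_0^tp(u,t)D'(u)\,\mathrm du$. By Lemma 3, $\|G\|_{C^s[0,u_0+1]}\le C$.

For $t\le u_0$, the measure $\mathsf m_t$ has an atom $\sigma(t)\ge c$ at $t$. It has a bounded density on $[0,t)$, because for $u+\epsilon\le t$,
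$$\mathsf m_t([u,u+\epsilon))\le C\epsilon+\mathbb P_{-u}(t-\epsilon<\tau_0\le t)\le C\epsilon.$$
Thus $|D(t)|\le C|G(t)|+C\int_0^t|D|$. By Gronwall's inequality, it suffices to prove (11) for $G$.

Fix $u\le u_0$ and an integer $l>2s+1$. Let $N=\lfloor c'\log(e/\eta)\rfloor$ for a small constant $c'$. We may assume that $N$ is large, since otherwise there is nothing to prove. Put $r=N^{-1}+\sqrt{u/N}$, define $\vartheta_t\in[0,\pi/2)$ by $\cos\vartheta_t=e^{-t/(lN)}$, and set
$$\kappa(\vartheta)=\Big(\frac{\sin(N\vartheta/2)}{N\sin(\vartheta/2)}\Big)^{2l},\qquad \chi(t)=e^{-q_0t}\{\kappa(\vartheta_t-\vartheta_u)+\kappa(\vartheta_t+\vartheta_u)\}.$$
The expression in braces is a polynomial in $\cos\vartheta_t$ of degree at most $lN$, bounded by 2 on $[-1,1]$. Expansion in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^N$. Hence $\chi$ is a combination of exponentials $e^{-qt}$, $q\in[q_0,q_0+1]$, with that coefficient bound.

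On $[0,u_0+1]$ we have $N|\vartheta_t-\vartheta_u|\asymp\sqrt N|\sqrt t-\sqrt u|$ and $1+|t-u|/r\le(1+\sqrt N|\sqrt t-\sqrt u|)^2$. Since $\vartheta_t$ increases, it follows that
$$\chi\ge c\ \text{ on }[u,u+cr],\qquad 0\le\chi(t)\le Ce^{-t}\Big(1+\frac{\min(|t-u|,1)}r\Big)^{-l}\ \text{ for }t\ge0.$$

Let $P(t)=\sum_{0\le i<s}a_i\{(e^{-t}-e^{-u})/r\}^i$ be the Taylor polynomial of $G$ at $u$ in the variable $e^{-t}$, and put $|a|=\max_i|a_i|$. Then $a_0=G(u)$ and $|G-P|\le C\min(|t-u|,1)^s$. Equivalence of norms on polynomials gives
$$cr|a|^2\le\int\chi P^2=\int\chi PG+\int\chi P(P-G)\le|a|\,(C^Nr^{-m}\eta+Cr^{s+1}).$$
Here we used that $\chi P$ only involves exponents in $[q_0,q_1]$. For small $c'$, we conclude that $|G(u)|\le|a|\le Cr^s$. ∎

*Proof of Theorem 1.* If $\eta_n>\frac19$, then $\ell$ is bounded and Lemma 5 gives the result.

Otherwise, (6) and Lemma 5 give $\mathbb E\,\mathcal C(k)\le C\eta_n\Delta^\beta$. Write
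$$D=\hat\Pi-\Pi(0,\cdot)=D_1+D_2,\qquad D_2=\Pi^\flat_{\hat k}-\Pi^\flat_k.$$
Then $\|D_1\|_{C^1}\le C\Delta^\beta$ by Lemma 5, and
$$\Delta^{-1}\|\nu^{\hat k}-\nu^k\|+\int|D_2|\,\mathrm d\varrho\le2\mathcal C(k)+\eta_n\Delta^\beta. \tag{12}$$
Take $(u,r)$ to be $(0,\ell^{-1})$ or $(u_0,\ell^{-1/2})$.

On the event $\{\mathcal C(k)\le\sqrt{\eta_n}\,\Delta^\beta\}$, Lemma 6 applies with $\eta=3\sqrt{\eta_n}$. It bounds the transform of $D$ by $C\Delta^\beta\eta_n^c$. The same bound holds for $D_1$, by (12) and $H_q'(-v)\le Ce^{-v}$ for $v\ge0$. Apply Lemma 7 to $D/C$ with $s=\beta+1$, and to $D_1/(C\Delta^\beta)$ with $s=1$. This gives
$$|D(u)|\le C\min(r^{\beta+1},r\Delta^\beta)+|D_2(u)|.$$

The complementary event has probability at most $C\sqrt{\eta_n}$, and on it $|D(u)|\le C\Delta^\beta+|D_2(u)|$. Therefore
$$\mathbb E|D(u)|\le Cr\min(\Delta,r)^\beta+C\sqrt{\eta_n}\,\Delta^\beta.$$
The last term is absorbed by the first, because $\sqrt{\eta_n}\le C\ell^{-\beta-1}$. Since $\lambda\ge1/A$, both assertions follow. ∎

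Next we show that no estimator improves on these bounds.

**Theorem 2.** *There is a constant $A_0(\beta)$ such that, for $A\ge A_0(\beta)$, all $n\ge1$, and $1/n\le\Delta\le1$,*
$$\inf_{\hat\lambda}\sup_{k\in\mathcal K}\mathbb E|\hat\lambda-\lambda(x_0)|\ge c\mathcal R(\ell^{-1}),\qquad \inf_{\hat J}\sup_{k\in\mathcal K}\mathbb E|\hat J-J(x_0,u_0)|\ge c\mathcal R(\ell^{-1/2}).$$
*The infima are over all measurable functions of $X_0,X_\Delta,\dots,X_{n\Delta}$.*

We perturb one explicit model. Put $w(x)=1+e^{-x}$ and
$$\Pi_0(x,u)=\frac{(2+e^{-x})e^{-u}}{w(x-u)},\qquad k_0=-\partial_u\Pi_0.$$
Then $e^{-2u}\le\Pi_0\le2e^{-u}$ and $\Pi_0\le k_0\le2\Pi_0$. Every derivative of $\Pi_0$ is $O(\Pi_0)$. Also, $\int uk_0\,\mathrm du=\int\Pi_0\,\mathrm du$ tends to 2 at $+\infty$ and to $\frac12$ at $-\infty$. We can thus fix $A_0$ with $k_0\in\mathcal K(\beta,A_0/2)$.

Let $\mathcal S$ be the space of smooth functions that vanish on some left half-line. The map $\mathcal D\varphi=\varphi'/w$ is a bijection of $\mathcal S$. Put $\mathcal E\gamma(x)=\int_0^\infty e^{-u}\gamma(x-u)\,\mathrm du$. For $\gamma=\mathcal D\varphi$, equation (2) reads $\mathcal L_0\varphi=w\gamma-(2+e^{-x})\mathcal E\gamma$. Differentiating, and using $(\mathcal E\gamma)'=\gamma-\mathcal E\gamma$, we obtain the Darboux-type relation
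$$\mathcal D\mathcal L_0=\mathcal G\mathcal D,\qquad \mathcal G\gamma=\gamma'-2\gamma+2\mathcal E\gamma.$$
Here $\mathcal G$ generates a Lévy process with exponent $\Psi(\theta)=\theta-2+2/(1+\theta)$. By Dynkin's formula, $P^0_t=\mathcal D^{-1}e^{t\mathcal G}\mathcal D$ on $\mathcal S$.

We identify a smooth kernel $V(x,u)$ with the operator $V\varphi(x)=\int_0^\infty V(x,u)\varphi'(x-u)\,\mathrm du$ on $\mathcal S$. After integration by parts, $V$ is a multiplication operator plus a Volterra operator. So $e^V$ is defined on $\mathcal S$, and its series converges locally uniformly with all derivatives. Products have the kernel
$$(V_1V_2)(x,u)=V_1(x,0)V_2(x,u)+\int_0^u\partial_sV_1(x,s)V_2(x-s,u-s)\,\mathrm ds. \tag{13}$$
For $M,\rho\ge1$, let $\mathcal T=\{(x,u):-M\le x-u\le x\le M\}$ and
$$\|V\|_*=\max_{i+j\le m}\sup_{\mathcal T}\frac{(1+u)^2e^{2u}}{(\rho+\omega)^{i+j}}\big(|\partial_x^i\partial_u^jV|+\rho^{-1}|\partial_x^i\partial_u^{j+1}V|\big).$$
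Differentiate (13) and use $\int_0^u(1+s)^{-2}(1+u-s)^{-2}\mathrm ds\le C(1+u)^{-2}$. This gives
$$\|V_1V_2\|_*\le C\rho\|V_1\|_*\|V_2\|_*. \tag{14}$$
From here on, constants are also independent of $M$.

**Lemma 8.** *Let $u_*\in\{0,u_0\}$ and let $M$ exceed a sufficiently large constant. There are a complex kernel $B$ and a number $\rho$, with $\rho\asymp M$ if $u_*=0$ and $\rho\asymp\sqrt M$ if $u_*=u_0$, such that:*

1. *$\mathcal L_0B-B\mathcal L_0=\mathrm i\omega B$ and $P_\Delta^0B=BP^0_\Delta$ on $\mathcal S$;*
2. *$\|B\|_*\le C$, and $|\partial_x^i\partial_u^j(e^{-\mathrm i\omega x}B)|\le C\rho e^{-2u}$ on $\mathcal T$ for $i,j\le1$;*
3. *$|B(x_0,u_*)|\ge c$, and $B(\cdot,0)=0$ if $u_*=u_0$.*

*Proof.* Write $\theta'=\theta+\mathrm i\omega$. For $|\theta|,|\theta'|\ge10$, the equation
$$d=\frac2{1+\theta}-\frac2{1+\theta'+d}$$
has a unique solution with $|d|\le1$, by contraction. This solution is analytic in $\theta$, and
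$$d=2/\theta-2/\theta'+O(|\theta|^{-2}+|\theta'|^{-2}). \tag{15}$$
The number $\Theta=\theta'+d$ satisfies $\Psi(\Theta)=\Psi(\theta)+\mathrm i\omega$.

Let $N=\lceil C_1M\rceil$, with $C_1$ a large constant, and put
$$E(\theta)=\Big(\frac{\theta\theta'}{(\theta+30)(\theta'+30)}\Big)^N.$$
If $u_*=0$, take $\rho=N$ and $G(\theta)=(\theta+N)^{-1}$. If $u_*=u_0$, take $\rho=(120N/u_0)^{1/2}$ and $G(\theta)=(\theta+30-\mathrm i\rho)^{-m-3}$.

Let $\Gamma$ be the positively oriented boundary of
$$\{\min(|\theta|,|\theta'|)\le10\}\cup\{\operatorname{Re}\theta\le-3,\ \min(|\theta|,|\theta'|)\le2N\}.$$
It encloses the poles of $E$ and $G$ and has length $O(N)$. Define
$$B(x,u)=\frac{e^{\mathrm i\omega x}}{2\pi\mathrm i}\oint_\Gamma e^{\theta u+xd}\,G(\theta)E(\theta)\,\frac{\theta'}{w(x-u)}\Big(\frac1\Theta+\frac{e^{-x}}{\Theta-1}\Big)\mathrm d\theta. \tag{16}$$

*Property 1.* The value $B\varphi(x)$ only involves $\varphi$ on $(-\infty,x]$, and $P_\Delta^0\varphi(x)$ only involves $\varphi$ on $(-\infty,x+1]$. We may therefore assume that $\gamma=\mathcal D\varphi$ and its derivatives are bounded. Put $\hat\gamma(\theta)=\int e^{-\theta x}\gamma(x)\,\mathrm dx$.

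Apart from $e^{\theta u}$, the integrand in (16) is analytic outside $\Gamma$ and vanishes at infinity. So $w(x-u)B(x,u)$ is an inverse Laplace transform in $u$, and
$$B\varphi(x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\theta=20}\theta'GE\,\hat\gamma\;e^{\Theta x}\Big(\frac1\Theta+\frac{e^{-x}}{\Theta-1}\Big)\mathrm d\theta.$$
Consequently,
$$\mathcal DB\varphi(x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\theta=20}\theta'GE\,\hat\gamma\,e^{\Theta x}\,\mathrm d\theta.$$
Applying $\mathcal G$ to this function multiplies the integrand by $\Psi(\Theta)$. Applying $\mathcal G$ to $\gamma$ multiplies it by $\Psi(\theta)$. This proves the first identity. In the same way $P_t^0B=e^{\mathrm i\omega t}BP_t^0$, and $e^{\mathrm i\omega\Delta}=1$.

*Property 2.* We claim that
$$|Ee^{\theta u+xd}|\le Ce^{-3u}\qquad\text{for }\theta\in\Gamma,\ (x,u)\in\mathcal T. \tag{17}$$
If $\operatorname{Re}\theta\ge-3$, then $|\theta+30|^2\ge|\theta|^2+720$, and likewise for $\theta'$. On the vertical parts and the small arcs of $\Gamma$ we therefore have
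$$|E|\le\exp\{-cN(|\theta|^{-2}+|\theta'|^{-2})\}.$$
On the vertical parts, (15) gives $|\operatorname{Re}d|\le C(|\theta|^{-2}+|\theta'|^{-2})$. On the small arcs, $|e^{(\theta+3)u+xd}|\le e^{27M}$. Both factors are absorbed by $E$ when $C_1$ is large. On the large arcs, $|\theta|,|\theta'|\ge2N$, so $E$ and $xd$ are bounded, while $\operatorname{Re}\theta\le-3$. This proves (17).

The ratios $\theta'/\Theta$ and $\theta'/(\Theta-1)$ are bounded on $\Gamma$. The functions $1/w(x-u)$ and $e^{-x}/w(x-u)$ are bounded with all their derivatives. Moreover,
$$\oint_\Gamma|G|\,|\mathrm d\theta|\le C,\qquad \oint_\Gamma|\theta|^j|G|\,|\mathrm d\theta|\le C\rho(\rho+\omega)^{j-1},\quad1\le j\le m+1.$$
For $u_*=0$, this follows from $|\theta+N|\ge c(|\theta|+N)$ and $|\theta|\le\omega+2N$. For $u_*=u_0$, it follows from $|\theta|^j\le C(\rho^j+|\theta+30-\mathrm i\rho|^j)$. Differentiation of (16) now proves property 2.

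*Property 3.* The residue at infinity gives $B(x,0)=e^{\mathrm i\omega x}$ if $u_*=0$, and $B(x,0)=0$ if $u_*=u_0$.

In the second case, consider $B(x_0,u_0)$ as $N\to\infty$. All the following estimates are uniform in $\omega$. The arcs contribute $o(1)$, by (17) and the decay of $G$. On the vertical parts write $\theta=\mathrm i\rho+z$. The integrand is dominated by $C|z+30|^{-m-3}$. For bounded $z$ we have $d\to0$ and
$$E(\mathrm i\rho+z)=E(\mathrm i\rho)e^{-az}(1+o(1)),\qquad a=\frac{30N}{\rho^2}+\frac{30N}{(\rho+\omega)^2}\in\Big[\frac{u_0}4,\frac{u_0}2\Big].$$
Inverting the Laplace transform $(z+30)^{-m-3}$ gives
$$|B(x_0,u_0)|=|E(\mathrm i\rho)|\,\frac{w(x_0)}{w(x_0-u_0)}\,\frac{(u_0-a)^{m+2}e^{-30(u_0-a)}}{(m+2)!}+o(1).$$
Since $|E(\mathrm i\rho)|\ge e^{-900N/\rho^2}\ge c$, the proof is complete. ∎

Conjugation now turns $B$ into a second model with almost the same sampled law. Objects belonging to $k_i$ carry the index $i$.

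**Lemma 9.** *In the setting of Lemma 8, let $\delta=\varepsilon\rho^{-1}(\rho+\omega)^{-\beta}$, with $\varepsilon>0$ below a sufficiently small constant. There is a kernel $k_1\in\mathcal K$ such that $|k_1-k_0|\le C\varepsilon e^{-2u}$ and*
$$|\Pi_1(x_0,u_*)-\Pi_0(x_0,u_*)|\ge c\delta,$$
*with $\lambda_1=\lambda_0$ if $u_*=u_0$. For $x\le M-2$, the laws $P^1_\Delta(x,\cdot)$ and $P^0_\Delta(x,\cdot)$ coincide on $(-M+2,\infty)$. Furthermore,*
$$\int\mathrm{KL}\big(P^1_\Delta(x,\cdot),P^0_\Delta(x,\cdot)\big)\,\pi_1(\mathrm dx)\le C\varepsilon^2\Delta^{2\beta+3}e^{-cM}, \tag{18}$$
*where $\mathrm{KL}$ is the Kullback–Leibler divergence.*

*Proof.* Multiply $B$ by a constant of modulus 1 so that $B(x_0,u_*)>0$. Put $Q=\delta\operatorname{Re}\{B/(\mathrm i\omega)\}$. Then $Q$ commutes with $P^0_\Delta$, and $\mathcal L_0Q-Q\mathcal L_0=\delta\operatorname{Re}B$. Hence
$$e^{-Q}\mathcal L_0e^Q=\mathcal L_0+V,\qquad V=\delta\int_0^1e^{-tQ}(\operatorname{Re}B)e^{tQ}\,\mathrm dt.$$
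Since $\rho\|Q\|_*\le C\varepsilon\Delta$, inequality (14) gives
$$\|V-\delta\operatorname{Re}B\|_*\le C\varepsilon\Delta\delta. \tag{19}$$

Let $\zeta$ be a smooth cutoff supported in $(-M,M)$ and equal to 1 on $[-M+1,M-1]$, with derivatives bounded independently of $M$. Define
$$\Pi_1(x,u)=\Pi_0(x,u)-\zeta(x)\zeta(x-u)V(x,u),\qquad k_1=-\partial_u\Pi_1.$$
The derivatives of $k_1-k_0$ of order $j\le m$ are bounded by $C\delta\rho(\rho+\omega)^je^{-2u}$. By interpolation, its $C^\beta$ norm on $\mathbb R\times[u,\infty)$ is at most $C\varepsilon e^{-2u}$. As $k_0\ge e^{-2u}$, the kernel $k_1$ is positive and belongs to $\mathcal K$ for small $\varepsilon$. The separation at $(x_0,u_*)$ follows from (19). If $u_*=u_0$, then $V(\cdot,0)=0$ by (13), so $\lambda_1=\lambda_0$.

*Exact agreement.* Let $\varphi$ be smooth with compact support in $(-M+2,\infty)$, and put $\varphi_t=e^{-Q}P^0_te^Q\varphi$. For $t\le\Delta$, this function vanishes on $(-\infty,-M+1]$. The cutoffs therefore have no effect on it at points $x\le M-1$, and there
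$$\partial_t\varphi_t=(\mathcal L_0+V)\varphi_t=\mathcal L_1\varphi_t.$$
A path started at $x\le M-2$ does not exceed $M-1$ before time $\Delta$. Dynkin's formula for $\varphi_{\Delta-t}(X_t)$ thus gives $P^1_\Delta\varphi(x)=\varphi_\Delta(x)$. Since $Q$ commutes with $P^0_\Delta$, this equals $P^0_\Delta\varphi(x)$.

*The remaining transitions.* We show that, for all $x$ and $u$,
$$|g_1-g_0|(x,\Delta,u)\le C\Delta^2\delta\rho\,e^{C\sqrt u}\,\Pi_0(x,u),\qquad g_0(x,\Delta,u)\ge c\Delta\,\Pi_0(x,u). \tag{20}$$
The lower bound comes from the first term of (4). For the upper bound, note that $|k_1-k_0|\le C\delta\rho\,\Pi_0$. The first terms of (4) therefore differ by
$$\int_0^\Delta(k_1-k_0)(x+s,u)\,\mathrm ds+O(\Delta^2\delta\rho\,\Pi_0).$$
By (19) and property 2,
$$k_1-k_0=\delta\operatorname{Re}\{e^{\mathrm i\omega x}\kappa(x,u)\}+O(\Delta\delta\rho e^{-2u}),\qquad|\partial_x\kappa|\le C\rho e^{-2u}.$$
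The exponential integrates to zero over a period, so the last integral is $O(\Delta^2\delta\rho e^{-2u})$.

For $l\ge2$, use the identity
$$\Pi_0(x,u)\Pi_0(x-u,v)=\lambda_0(x-u)\Pi_0(x,u+v),$$
and $\Pi_0(x+t,u)\asymp\Pi_0(x,u)$ for $0\le t\le1$. The $l$th terms of (4) then differ by at most $\delta\rho(C\Delta)^lu^{l-1}\Pi_0(x,u)/(l!\,(l-1)!)$. Summation proves (20).

The atoms of the two laws are at least $c$ and, by (20), differ by $O(\Delta^2\delta\rho)$. Their $\chi^2$ divergence is therefore at most $C\Delta^3(\delta\rho)^2\le C\varepsilon^2\Delta^{2\beta+3}$. If $|x|\le M/2$, the atoms agree and only $u\ge M/2-2$ contributes. This gives an extra factor $Ce^{-cM}$. Finally, $\pi_1(|x|>M/2)\le Ce^{-cM}$ by Lemma 1. Since $\mathrm{KL}\le\chi^2$, we obtain (18). ∎

*Proof of Theorem 2.* We use the two-point bound (Tsybakov (2009, Chapter 2)). If two sample laws are at total variation distance at most $\frac12$, every estimator has risk at least one eighth of the difference between the targets under one of them.

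Suppose that $k_1\in\mathcal K$ and $\sup_x\int|k_1-k_0|\,\mathrm du\le C\varepsilon$. Coupling the two processes from 0 and using Lemma 1 gives $\|\pi_1-\pi_0\|_{\rm TV}\le Ce^{-ct}+C\varepsilon t$ for every $t$. The initial laws are thus arbitrarily close when $\varepsilon$ is small. By Pinsker's inequality, it remains to bound by $C\varepsilon^2$ the divergence between the two samples when both start from $\pi_1$.

First take $k_1$ from Lemma 9, with $M=C_2\ell$ and $C_2$ large. By the chain rule and (18), the divergence is at most
$$C\varepsilon^2n\Delta^{2\beta+3}e^{-cM}\le C\varepsilon^2.$$
The targets differ by at least $c\delta$, where $\delta\asymp\varepsilon\rho^{-1}\min(\Delta,\rho^{-1})^\beta$. Here $\rho\asymp\ell$ for the intensity and $\rho\asymp\sqrt\ell$ for the distribution function. This gives the second term of $\mathcal R$.

For the first term, put $b=T^{-1/(2\beta+1)}$ and
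$$k_1(x,u)=k_0(x,u)\Big\{1+\varepsilon b^\beta\zeta_1\Big(\frac{x-x_0}b\Big)\zeta_2(u)\Big\}.$$
Here $\zeta_1$ and $\zeta_2$ are nonnegative, smooth, and compactly supported, with $\zeta_1(0)=1$ and with $\zeta_2\not\equiv0$ supported in $(0,u_0)$. For small $\varepsilon$ we have $k_1\in\mathcal K$. The intensity at $x_0$ changes by at least $c\varepsilon b^\beta$, while $\Pi(x_0,u_0)$ is unchanged. So $J(x_0,u_0)$ also changes by at least $c\varepsilon b^\beta$.

By the likelihood formula for marked point processes (Brémaud (1981, Chapter VIII)), the divergence between the complete paths on $[0,T]$ is
$$T\iint\Big(k_1\log\frac{k_1}{k_0}-k_1+k_0\Big)\mathrm du\,\pi_1(\mathrm dx)\le C\varepsilon^2Tb^{2\beta+1}=C\varepsilon^2.$$
Sampling cannot increase it. ∎

The last argument also applies to a continuous record, whose minimax rate is therefore $T^{-\beta/(2\beta+1)}$. Comparing the two terms in (1) gives the following consequences.

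**Corollary 1.** *On $\mathcal K(\beta,A)$ with $A\ge A_0(\beta)$, the minimax risks for $\lambda(x_0)$ and $J(x_0,u_0)$ have the following properties.*

1. *For fixed $\Delta\in(0,1]$, they are of order $(\log n)^{-(\beta+1)}$ and $(\log n)^{-(\beta+1)/2}$, respectively.*
2. *As $T\to\infty$, they have the continuous-record order if and only if $\Delta=O(T^{-1/(2\beta+1)})$.*
3. *For a given number $n$ of observations, their smallest order over $1/n\le\Delta\le1$ is $n^{-\beta/(2\beta+2)}$. It is attained at $\Delta\asymp n^{-1/(2\beta+2)}$.*
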